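# The Exact Normalization Limit for Federated Learning with Time-Varying Heterogeneous Local Updates and Device Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning (FL) with normalized averaging (FedNova), in which randomly selected devices perform unequal numbers of local gradient updates. The bound of Zhu et al. guarantees a relative decrease of less than $1/(72\kappa)$ per round, where $\kappa$ is the condition number, however many updates are performed. We prove a bound in which local updates accelerate convergence. It assumes $L$-smooth losses, a Polyak–Łojasiewicz global loss and bounded gradient dissimilarity. It allows every local stepsize up to $1/L$, with a limit on the length of local runs that disappears for convex local losses. The server's normalization must stay below an explicit mean of the update counts. For $K$ devices drawn with replacement according to their data weights, this mean rises from the smallest count at $K=1$ to the harmonic mean as $K\to\infty$. The limit is exact when either the counts or the stepsize may vary across rounds: for every unbiased selection policy and all proportions between the counts, any larger normalization diverges on some strongly convex problem and schedule. In particular, FedNova's arithmetic mean can diverge for any unequal proportions, even with identical losses. Finally, we minimize the resulting latency guarantee in closed form.

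**Index Terms:** Federated learning, heterogeneous local updates, device selection, convergence analysis, latency minimization.

## I. Introduction

In FL, edge devices train a common model by alternating local computation with aggregation at a server [1]. Communication is expensive in wireless networks, so each device performs several updates per round. These numbers differ between devices and change with the available resources. Plain averaging then optimizes a reweighted objective. FedNova [2] corrects the weights by dividing each local change by its number of updates. It multiplies the average by an effective number of updates $\tau$, by default the arithmetic mean of the counts.

Zhu et al. [3] analyzed this method with local gradient descent (GD), time-varying counts and probabilistic device selection. Their Theorem 1 gives the contraction factor $1-\tau s\mu/4$, where $s$ is the local stepsize and $\mu$ is the strong convexity constant. Since it requires $\tau s<1/(18L)$, additional local work forces a smaller stepsize. Other analyses of unequal counts also scale the stepsize inversely with the number of updates [2], [4]–[6], as do the analyses of device sampling in [7], [8].

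Larger stepsizes have been studied for equal counts. The results in [9], [10] treat plain averaging under additional similarity assumptions. The work closest to ours is that of Khaled et al. [11]. For identical convex losses and a common count $e$, they prove convergence when $sL(1+(\tau/e-1)_+e)\le1/4$. Server extrapolation with exact proximal steps is analyzed in [12], and exact stability conditions for outer momentum on quadratics are derived in [13]. To our knowledge, the largest safe $\tau$ for unequal counts and device selection has not been determined.

This paper determines it. The contributions are the following.

- **Convergence with long local runs.** Theorem 1 holds for every unbiased selection policy when $\tau$ is below a *selection mean* $\mathcal M$ of the counts. Let $\beta_1$ be the multiplicative dissimilarity constant and $e_{\max}$ the largest count. For convex or mildly nonconvex local losses, the transient error falls by a constant factor every $O((\kappa+\beta_1e_{\max})/\mathcal M)$ rounds. The bound in [3] needs $\Omega(\kappa)$ rounds.
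- **Exactness.** Theorem 2 shows that $\mathcal M$ cannot be exceeded over time-varying schedules, for any policy and any proportions between the counts.
- **Optimal selection.** No policy makes $\mathcal M$ larger than the harmonic mean. This value is attained with one device per round by favoring devices with fewer updates. For constant channels, the same policy minimizes our latency guarantee (Theorem 3).

We also correct the dependence on the counts in [3, Theorem 1].

Section II gives the model and Section III the convergence results. Section IV treats latency, Section V gives examples, and Section VI concludes.

## II. System Model

### A. Heterogeneous Federated Learning Model

A server and $N$ devices minimize

$$F(\theta)=\sum_{n=1}^Np_nF_n(\theta),\qquad p_n>0,\quad\sum_np_n=1,$$

over $\theta\in\mathbb R^d$. The minimum value is denoted by $F^*$.

### B. Heterogeneous Federated Optimization Algorithm

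In round $t$, device $n$ starts from $\theta_n^{t,0}=\theta^t$ and performs $e_n^t\ge1$ GD updates with stepsize $s_t$. Its normalized change is

$$G_n^t=\frac{\theta^t-\theta_n^{t,e_n^t}}{s_te_n^t}=\frac1{e_n^t}\sum_{j=0}^{e_n^t-1}\nabla F_n(\theta_n^{t,j}).$$

The server computes

$$\theta^{t+1}=\theta^t-\gamma_t\sum_na_n^tG_n^t,\qquad\gamma_t=s_t\tau_t,\tag{1}$$

where $a_n^t=0$ for unselected devices. The schedule $(e^t,s_t,\tau_t)$ is deterministic. In particular, $\tau_t$ does not depend on the selection, which is also how the proof in [3] treats it. FedNova's default is $\tau_t=\sum_np_ne_n^t$.

### C. Probabilistic Selection Policy

A *policy* is a random vector $a\ge0$ with finitely many values and $\mathbb Ea_n=p_n$. Selections in different rounds are independent. Full participation is $a=p$. The *standard policy*, used in [3], makes $K$ independent draws from $p$ and lets $a_n$ be the fraction of draws equal to $n$.

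**Definition 1.** The selection mean and the harmonic mean of a positive vector $h$ are

$$\mathcal M(h)=\min_{v\in\mathbb R^N\setminus\{0\}}\frac{\sum_np_nh_nv_n^2}{\mathbb E\left(\sum_na_nv_n\right)^2},\qquad\mathrm{HM}(h)=\Big(\sum_n\frac{p_n}{h_n}\Big)^{-1}.\tag{2}$$

A ratio with zero denominator is $+\infty$. Both means are homogeneous of degree one. Quadratic inequalities of this type appear in coordinate descent as expected separable overapproximations [14].

### D. System Latency Model

We use the model of [3] with channel gains that are constant in time. Selected devices share the uplink band, and a round lasts until the last of them finishes. Let $T_n^c$ be the time of one local update at maximum CPU frequency. Let $T_n^u$ be the downlink time plus the uplink time when device $n$ has the whole band. The round duration satisfies

$$T_s\ge\max_{n:\,a_n>0}\,(T_n^u+e_nT_n^c),\tag{3}$$

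and equality is attainable when one device is selected.

## III. Convergence Analysis

We use the assumptions of [3], with strong convexity relaxed to one of its consequences.

**Assumption 1 (Smoothness).** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2 (Polyak–Łojasiewicz Condition).** For some $\mu>0$ and all $x$, we have $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$.

**Assumption 3 (Bounded Gradient Dissimilarity).** For some $\beta_1\ge1$, $\beta_2\ge0$ and all $x$,

$$\sum_np_n\|\nabla F_n(x)\|^2\le\beta_2+\beta_1\|\nabla F(x)\|^2.$$

Put $\kappa=L/\mu$. Let $\ell\in[0,L]$ be such that every $F_n+\frac\ell2\|\cdot\|^2$ is convex. The value $\ell=L$ is always valid, and $\ell=0$ is valid for convex local losses.

Following Davis and Drusvyatskiy [15], we measure progress by the Moreau envelope gap

$$\mathcal E_H(x)=\min_z\Big\{F(z)-F^*+\frac{\|x-z\|^2}{2H}\Big\}.$$

Appendix A shows that, for $H>0$ with $\ell H<1$,

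$$\mathcal E_H(x)\le F(x)-F^*\le(2+LH)\,\mathcal E_H(x).\tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<s_t\le1/L$ and $\varepsilon\in(0,1)$. Choose any numbers*

$$h_n^t\in\big[s_te_n^t,\ \max\{s_te_n^t,1/L\}\big],$$

*and put $\bar h_t=\max_nh_n^t$. Suppose that*

$$0<\gamma_t\le(1-\varepsilon)\mathcal M(h^t),\qquad H\ge\frac{4\beta_1\bar h_t}{\varepsilon},\qquad\ell H\le\frac18.\tag{5}$$

*Then*

$$\mathbb E\,\mathcal E_H(\theta^{t+1})\le\rho_t\,\mathbb E\,\mathcal E_H(\theta^t)+\delta_t,\qquad\rho_t=1-\frac{\gamma_t\mu}{1+\mu H},\quad\delta_t=\frac{\gamma_t\bar h_t\beta_2}{\varepsilon H}.\tag{6}$$

*Proof.* See Appendix A. ∎

With $h_n^t=s_te_n^t$, the first condition in (5) is simply $\tau_t\le(1-\varepsilon)\mathcal M(e^t)$. For convex local losses, a suitable $H$ always exists.

**Corollary 1.** *Let $\Delta_0=F(\theta^0)-F^*$. If the hypotheses of Theorem 1 hold in every round with the same $\varepsilon,H$ and with $\bar h_t\le\bar h$, then*

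$$\mathbb EF(\theta^T)-F^*\le(2+LH)\Big[\Delta_0\prod_{t<T}\rho_t+\frac{\bar h\beta_2}{\varepsilon}\Big(1+\frac1{\mu H}\Big)\Big].\tag{7}$$

*In particular, suppose that $e_n^t\le e_{\max}$ and $64\beta_1\ell e_{\max}\le L$. Take $s_t=1/L$ and $\tau_t=\mathcal M(e^t)/2$, and put $\chi=\kappa+8\beta_1e_{\max}$. Then*

$$\mathbb EF(\theta^T)-F^*\le10\beta_1e_{\max}\Delta_0\exp\Big(-\frac1{2\chi}\sum_{t<T}\mathcal M(e^t)\Big)+\frac{5\chi e_{\max}\beta_2}{2L}.\tag{8}$$

*Proof.* We have $\delta_t\le(1-\rho_t)\frac{\bar h\beta_2}{\varepsilon}(1+\frac1{\mu H})$. Iterating (6) and applying (4) gives (7). For (8), take $\varepsilon=1/2$, $\bar h=e_{\max}/L$ and $H=8\beta_1e_{\max}/L$. ∎

Thus, for convex local losses with $\beta_2=0$, every periodic schedule with $s_t\le1/L$ and $\tau_t<\mathcal M(e^t)$ converges linearly. The next theorem is the converse.

**Theorem 2.** *Fix $L>0$, weights $p$, a policy, positive integers $e=(e_n)$ and any $\tau>\mathcal M(e)$. Consider either of the following kinds of periodic schedule.*

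*(a) Varying counts: $s_t$ equals any prescribed $s\in(0,1/L]$, while $e^t=k_te$ and $\tau_t=k_t\tau$ for positive integers $k_t$.*

*(b) Varying stepsize: $e^t=ke$ and $\tau_t=k\tau$ for any sufficiently large integer $k$, while $s_t\in(0,1/L]$.*

*In each case there are such a schedule, with some period $P$, an initial point, and $L$-smooth, strongly convex losses with common minimizer $0$ for which*

$$\mathbb E\|\theta^{jP}\|^2\ge2^j\qquad\text{for all }j\ge0.$$

*These losses satisfy Assumptions 1–3 with $\ell=\beta_2=0$. If $\tau>\mathrm{HM}(e)$, they can be taken identical, so that also $\beta_1=1$.*

*Proof.* See Appendix B. ∎

We now evaluate the limit.

**Proposition 1.** *Let $h$ be a positive vector with smallest entry $h_{\min}$.*

*(i) Every policy satisfies $\mathcal M(h)\le\mathrm{HM}(h)$. Equality holds if and only if $\sum_na_n/h_n$ is almost surely constant.*

*(ii) For the standard policy, $\mathcal M(h)=h_{\min}$ if $K=1$. If $K\ge2$, then $\mathcal M(h)$ is the unique root $u\in(0,Kh_{\min})$ of*

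$$\sum_np_n\frac{(K-1)u}{Kh_n-u}=1.\tag{9}$$

*It is nondecreasing in $K$ and tends to $\mathrm{HM}(h)$.*

*(iii) Define the balanced policy by making $K$ independent draws with probabilities $\pi_n=\mathrm{HM}(h)p_n/h_n$, and adding $p_n/(K\pi_n)$ to $a_n$ for each draw of $n$. It has $\mathcal M(h)=\mathrm{HM}(h)$ for every $K\ge1$.*

*Proof.* See Appendix C. ∎

When all local runs are short, the usual drift argument of [2], [3], [7] can give a smaller error floor than Theorem 1. We record a version that covers the regime intended in [3].

**Proposition 2.** *Let Assumptions 1–3 hold, use the standard policy, and let $\gamma_tL\le1$. Define*

$$\phi_n=\frac{(1+s_tL)^{e_n^t}-1}{s_tLe_n^t}-1,\qquad\nu=\sum_np_n\phi_n^2+\frac{\gamma_tL}{K}\big(1+\max_n\phi_n\big)^2.$$

*If $\beta_1\nu\le1$, then*

$$\mathbb EF(\theta^{t+1})-F^*\le\big(1-\gamma_t\mu(1-\beta_1\nu)\big)\big(\mathbb EF(\theta^t)-F^*\big)+\tfrac12\gamma_t\nu\beta_2.$$

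*Proof.* See Appendix D. ∎

**Remark 1 (Comparison with [3]).** The first inequality in [3, (34)] omits a factor equal to the number of summands, and Section V-B shows that the printed theorem fails. The natural repair replaces $\max_ne_n^t$ by its square. In the repaired range, $x=s_tL\max_ne_n^t$ satisfies $x^2\le1/(4\beta_1+2)$, and $\gamma_tL\beta_1/K\le1/12$. Hence $\phi_n\le0.6x$ and

$$\nu\le0.36x^2+1.6\gamma_tL/K\le\frac1{4\beta_1}.$$

Proposition 2 therefore implies the repaired theorem, with contraction factor $1-3\gamma_t\mu/4$. Theorem 1 reaches beyond this range, since it permits $\gamma_tL\gg1$.

**Remark 2 (Speed).** For $F_n(x)=\mu x^2/2$ and $\gamma_t\mu\le1$, one round multiplies the mean iterate by at least $1-\gamma_t\mu$. Thus the exponent in (8) is optimal up to a constant among normalizations $\tau_t\le\mathcal M(e^t)$ whenever $\beta_1e_{\max}\le\kappa$.

**Remark 3 (Scope of the converse).** The arithmetic mean of unequal counts exceeds their harmonic mean, so Theorem 2 applies to FedNova's default. It is a worst-case statement, and the dimension, condition number and counts in the construction can be large. We do not claim that $\tau\le\mathcal M(e)$ is necessary when both the counts and the stepsize are constant in time.

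## IV. System Latency Minimization

The latency problem in [3] is reduced to a single round by fixing the counts and the policy. Bound (8) lets us optimize them as well.

### A. Problem Formulation

Use time-independent counts with $e_{\max}=\max_ne_n\le e^{\rm cap}$. The integer $e^{\rm cap}$ is chosen so that (8) applies and its error floor is acceptable. Neither requirement restricts it when $\ell=\beta_2=0$. The expected time spent per unit of the exponent in (8) is

$$\mathcal L=\frac{2(\kappa+8\beta_1e_{\max})\,\mathbb ET_s}{\mathcal M(e)}.$$

We minimize this guarantee over the policy, the bandwidths, the CPU frequencies and the counts.

### B. Optimal Selection and Allocation

**Theorem 3.** *For given counts, the minimum of $\mathcal L$ over all policies and resource allocations is*

$$2(\kappa+8\beta_1e_{\max})\sum_np_n\Big(T_n^c+\frac{T_n^u}{e_n}\Big).\tag{10}$$

*It is attained by the balanced policy with $K=1$, the whole band and maximum CPU frequency.*

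*Put $\bar T^c=\sum_np_nT_n^c$ and $\bar T^u=\sum_np_nT_n^u$. If the counts are free in $\{1,\dots,e^{\rm cap}\}$, then (10) is minimized by a common count. This count is obtained by clipping $\sqrt{\kappa\bar T^u/(8\beta_1\bar T^c)}$ to $[1,e^{\rm cap}]$ and taking the better adjacent integer.*

*Proof.* For a nonempty set $A$ of devices, let $X_A=\sum_{n\in A}a_n/e_n$. Taking $v_n=\mathbf 1_{\{n\in A\}}/e_n$ in (2) and applying Cauchy–Schwarz gives

$$\mathcal M(e)\sum_{n\in A}\frac{p_n}{e_n}\le\frac{(\mathbb EX_A)^2}{\mathbb EX_A^2}\le\mathbb P(X_A>0).$$

Apply this to $A=\{n:T_n^u+e_nT_n^c>u\}$ and integrate over $u\ge0$. By (3),

$$\mathbb ET_s\ge\mathcal M(e)\sum_n\frac{p_n}{e_n}(T_n^u+e_nT_n^c).$$

The stated policy gives equality by Proposition 1(iii).

Raising every count to $e_{\max}$ does not increase (10). It remains to minimize the convex function $u\mapsto(\kappa+8\beta_1u)(\bar T^c+\bar T^u/u)$, whose stationary point is the stated square root. ∎

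If the count $\lceil\kappa/\beta_1\rceil$ is permitted, then $\min\mathcal L=O((\kappa+\beta_1)\bar T^c+\beta_1\bar T^u)$. The factor $\kappa$ then multiplies only the computation time.

## V. Examples

### A. Influence of Device Selection

Take two equally weighted devices with counts $(10,50)$. FedNova uses $\tau=30$. The standard policy has $\mathcal M=10$ for $K=1$ and $\mathcal M=45-\sqrt{1025}\approx12.98$ for $K=2$, with limit $50/3$. The balanced policy attains $50/3$ with one draw.

### B. The Printed Bound in [3]

Let $F_1(x)=-x^2/2$, $F_2(x)=x^2/2$, $p=(1,1000)/1001$, $e=(1000,1)$ and $K=2$. Then $L=1$, $\mu=999/1001$, $\beta_1=\mu^{-2}$ and $\beta_2=0$. Since $p_1e_1=p_2e_2$, we have $\tau=2000/1001$ whether $p_ne_n$ is summed over the devices or over the draws.

The stepsize $s=0.01$ meets every condition of [3, Theorem 1], which predicts linear convergence. However,

$$\sum_np_nG_n=\frac{1000-(1.01^{1000}-1)/10}{1001}\,x.$$

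The coefficient is negative because $1.01^{1000}>20000$. The mean iterate therefore diverges.

### C. The Restriction on Negative Curvature

Condition (5) requires $\beta_1\ell\bar h_t\le\varepsilon/32$. A restriction of this order is necessary in general. Give $F_1(x)=Lx^2/2$ weight $p_1\le1/2$, and let $F_2(x)=-\ell x^2/2$ with $0<\ell\le p_1L/2$. Assumptions 1–3 hold with $\beta_1=5/p_1$ and $\beta_2=0$. For a common count $e$, $s\le1/L$, $h=se$ and $x>0$,

$$\sum_np_nG_n\le(p_1/h-\ell/2)x.$$

If $\beta_1\ell h>10$, the mean iterate diverges for every constant $\tau>0$.

## VI. Conclusion

For time-varying schedules, the selection mean is the exact worst-case limit on the normalization of heterogeneous local updates. Below it, convex and mildly nonconvex devices can use stepsize $1/L$, and their local work can reduce the number of rounds needed to reach the error floor. Above it, divergence can occur even on strongly convex losses with a common minimizer. This characterization also identifies an optimal selection policy. The exact limit for constant schedules and the effect of stochastic local gradients are not settled here.

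## Appendix

### A. Proof of Theorem 1

We first show that a whole local run satisfies an analogue of Nesterov's gradient mapping inequality [16]. Retaining the squared displacement is also the key step in [11]. The bound on intermediate iterates is a form of self-contraction [17].

**Lemma 1.** *Let $f$ be $L$-smooth with $f+\frac\ell2\|\cdot\|^2$ convex. Let $G$ be the average gradient along $e$ GD steps of size $s\le1/L$ from $x$. Suppose that $se\le h\le\max\{se,1/L\}$ and $\ell h\le1/4$, and put $y=x-hG$. Then, for every $z$,*

$$2\langle G,x-z\rangle\ge2(f(y)-f(z))+(1-12\ell h)h\|G\|^2-2\ell\|x-z\|^2.\tag{11}$$

*Proof.* Write $x_0=x,\dots,x_e$ for the iterates and $g_j=\nabla f(x_j)$. The upper and lower quadratic bounds at $x_j$ give, for all $u,z$,

$$f(u)-f(z)\le\langle g_j,u-z\rangle+\tfrac L2\|u-x_j\|^2+\tfrac\ell2\|z-x_j\|^2.\tag{12}$$

Taking $u=x_{j+1}$ and using $sL\le1$ yields

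$$2s(f(x_{j+1})-f(z))\le(1+s\ell)\|x_j-z\|^2-\|x_{j+1}-z\|^2.\tag{13}$$

The choice $z=x_j$ shows that $f(x_j)$ is nonincreasing. The choice $z=x_e$ then gives $\|x_j-x_e\|\le\exp(\ell h/2)\,se\|G\|$. Since $\|x_e-y\|=(h-se)\|G\|$, we obtain

$$\|x_j-y\|^2\le\exp(\ell h)h^2\|G\|^2\le(1+2\ell h)h^2\|G\|^2.\tag{14}$$

Consequently $\|x_j-x\|^2\le(1+\sqrt{3/2})^2h^2\|G\|^2\le5h^2\|G\|^2$, and

$$\|x_j-z\|^2\le R:=2\|x-z\|^2+10h^2\|G\|^2.$$

If $h=se$, then $y=x_e$. Summing (13) and dividing by $h$ gives

$$2(f(y)-f(z))\le2\langle G,x-z\rangle-h\|G\|^2+\ell R.$$

Otherwise $h\le1/L$. Averaging (12) with $u=y$ and using (14) gives the same bound with the extra term $2\ell h^2\|G\|^2$. Both cases imply (11). ∎

Let $z$ be the minimizer defining $\mathcal E_H(x)$, which exists because $\ell H<1$. Put $g=\nabla F(z)$. Then $x-z=Hg$, and Assumption 2 gives

$$\mathcal E_H(x)=F(z)-F^*+\frac H2\|g\|^2\le\frac{1+\mu H}{2\mu}\|g\|^2.\tag{15}$$

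Smoothness gives $F(x)\le F(z)+(2+LH)\frac H2\|g\|^2$, which proves the second inequality in (4). The first follows from the definition of $\mathcal E_H$.

Now condition on $\theta^t=x$ and omit $t$. Put

$$y_n=x-h_nG_n,\qquad\bar G=\sum_np_nG_n,\qquad S=\sum_np_nh_n\|G_n\|^2.$$

By (5), $\ell\bar h\le\varepsilon/32$, so Lemma 1 applies to every device. Since $y_n-z=Hg-h_nG_n$, the lower quadratic bound at $z$ and Young's inequality give

$$\begin{aligned}2(F_n(y_n)-F_n(z))\ge{}&2H\langle\nabla F_n(z),g\rangle-\frac{2h_n}{\varepsilon}\|\nabla F_n(z)\|^2\\&-\Big(\frac\varepsilon2+2\ell h_n\Big)h_n\|G_n\|^2-2\ell H^2\|g\|^2.\end{aligned}$$

Insert this into (11), average with weights $p_n$, and apply Assumption 3 at $z$:

$$\begin{aligned}2\langle\bar G,x-z\rangle&\ge\Big(1-\frac\varepsilon2-14\ell\bar h\Big)S+\Big(2H-4\ell H^2-\frac{2\beta_1\bar h}{\varepsilon}\Big)\|g\|^2-\frac{2\bar h\beta_2}{\varepsilon}\\&\ge(1-\varepsilon)S+H\|g\|^2-\frac{2\bar h\beta_2}{\varepsilon}.\end{aligned}\tag{16}$$

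Applying (2) to each coordinate gives

$$\gamma\,\mathbb E\Big\|\sum_na_nG_n\Big\|^2\le\frac{\gamma S}{\mathcal M(h)}\le(1-\varepsilon)S.\tag{17}$$

When we expand (1), the multiples of $S$ in (16) and (17) cancel, leaving

$$\mathbb E\|\theta^{t+1}-z\|^2\le\|x-z\|^2-\gamma H\|g\|^2+\frac{2\gamma\bar h\beta_2}{\varepsilon}.$$

Using $z$ as a candidate in the definition of $\mathcal E_H(\theta^{t+1})$, we get

$$\mathbb E\,\mathcal E_H(\theta^{t+1})\le\mathcal E_H(x)-\frac\gamma2\|g\|^2+\frac{\gamma\bar h\beta_2}{\varepsilon H}.$$

Together with (15), this proves (6). Finally, $\rho_t\in(0,1)$ because $\gamma\le\mathrm{HM}(h)\le\bar h\le H$ by Proposition 1(i). ∎

### B. Proof of Theorem 2

We build losses whose local runs act almost as rotations. Above the selection mean, aggregating these rotations increases the mean squared norm. Approximating a rotation by many projections is a known device in the study of products of projections [18].

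Write $c_n=\tau a_n/e_n$ and $Y=\sum_nc_n$. Under either kind of schedule, a round maps $x$ to $x+\sum_nc_n(y_n-x)$, where $y_n$ is the endpoint of device $n$.

**Step 1: An expanding choice of angles.** Since $\tau>\mathcal M(e)$, some $v$ satisfies

$$\tau\,\mathbb E\Big(\sum_na_nv_n\Big)^2>\sum_np_ne_nv_n^2.\tag{18}$$

Replacing $v_n$ by $|v_n|$, we may assume $v\ge0$. By Cauchy–Schwarz, $\tau(\sum_na_nv_n)^2\le Y\sum_na_ne_nv_n^2$. Hence (18) forces $\mathbb P(Y>1)>0$.

For small $\zeta>0$, put $\varphi_n=\zeta e_nv_n$ and $Z=1+\sum_nc_n(\exp(\mathrm i\varphi_n)-1)$. Taylor expansion gives

$$\mathbb E|Z|^2=1+\zeta^2\tau\Big[\tau\,\mathbb E\Big(\sum_na_nv_n\Big)^2-\sum_np_ne_nv_n^2\Big]+O(\zeta^4).$$

Fix $\zeta$ so that $\mathbb E|Z|^2>1$, all $\varphi_n<\pi/2$, and $\operatorname{Re}Z>0$ for every selection.

For an integer $q$, put $\alpha=\pi/(2q)$, $l_n=\lfloor\varphi_n/\alpha\rfloor$, $l_*=\max_nl_n$ and

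$$Z_q=1+\sum_nc_n\big((\cos\alpha)^{l_n}\exp(\mathrm il_n\alpha)-1\big).$$

As $q\to\infty$, we have $Z_q\to Z$ and $(\cos\alpha)^q\to1$. Fix $q\ge2$ so that $\operatorname{Re}Z_q>0$ for every selection and

$$\omega:=(\cos\alpha)^{2q}\,\mathbb E|Z_q|^2>1.$$

Note that $\operatorname{Im}Z_q\ge0$. Then fix $m\ge2$ such that

$$\omega^m\,\mathbb E(Y-1)_+^2\ge64.\tag{19}$$

**Step 2: The losses.** Let $b_0,\dots,b_{m-1}$ be an orthonormal basis of $\mathbb R^m$, and put $b_m=-b_0$. For $1\le j\le m$ and $1\le l\le q$, define

$$w_{j,l}=\cos(l\alpha)b_{j-1}+\sin(l\alpha)b_j,\qquad C_{(j-1)q+l}=\operatorname{cone}\{w_{j,l},b_j,\dots,b_m\}.$$

Put $w_{j,0}=b_{j-1}$, $J=mq+1$ and $C_J=\{0\}$. These closed convex cones satisfy $C_1\supseteq\dots\supseteq C_J$, and $C_{mq}=\mathbb R_+b_m$. Let $P_i$ be the projection onto $C_i$.

Consider a point $x$ of the quadrant $\operatorname{cone}\{b_{j-1},b_j\}$, at angle $\psi$ from $b_{j-1}$. It has the following properties.

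- It belongs to $C_i$ for every $i\le(j-1)q$.
- If $\psi\ge l\alpha$, it belongs to $C_{(j-1)q+l}$.
- If $\psi<l\alpha$, its projection onto that cone is $\langle x,w_{j,l}\rangle w_{j,l}$.

For the last property, the residual is a nonnegative multiple of $\sin(l\alpha)b_{j-1}-\cos(l\alpha)b_j$. This vector is orthogonal to $w_{j,l}$ and has nonpositive inner product with each of $b_j,\dots,b_m$.

Obtain $I_n$ from $\{1,\dots,J\}$ by deleting the indices $(j-1)q+l$ with $1\le j\le m$ and $l_n<l\le l_*$. For $0<\sigma\le1/2$, define

$$f_n(x)=\frac12\sum_{i\in I_n}\sigma^i\operatorname{dist}^2(x,C_i),\qquad f=\sum_np_nf_n.$$

Each $f_n$ is $1$-smooth and $\sigma^J$-strongly convex. Its minimizer is $0$, and its gradient is positively homogeneous. Every index occurs in $f$, since some device has $l_n=l_*$.

**Step 3: Gradient flows approximate projections.** Fix an index set $I$, constants $A_i>0$ for $i\in I$, a constant $A>0$ and a cutoff $r\in\{0,\dots,J\}$. Let $\Pi_{I,r}$ apply the projections $P_i$ with $i\in I$ and $i\le r$ in increasing order. We claim that the gradient flow of

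$$\frac12\sum_{i\in I}A_i\sigma^i\operatorname{dist}^2(\cdot,C_i),$$

run from $x$ for time $A\sigma^{-r-1/2}$, ends within $o(1)\|x\|$ of $\Pi_{I,r}x$ as $\sigma\to0$, uniformly in $x$.

These flows are nonexpansive and do not increase the norm. By monotonicity of the gradient, perturbing the vector field changes a trajectory by at most the time integral of the perturbation's norm. Deleting all terms with $i>r$ therefore costs $O(\sigma^{1/2})\|x\|$ over the stated time. This proves the case $r=0$.

For $r\ge1$, induction shows that at time $\sigma^{-r+1/2}$ the flow is within $o(1)\|x\|$ of $x'=\Pi_{I,r-1}x$. Restart it at $x'$ and delete the terms with $i>r$, at a total cost of $o(1)\|x\|$. The point $x'$ lies in every earlier cone indexed by $I$. If $r\notin I$, the remaining flow is stationary. If $r\in I$, it equals

$$P_rx'+\exp(-A_r\sigma^ru)(x'-P_rx')$$

at time $u$, because this segment stays in those earlier cones. The available time satisfies $\sigma^ru\to\infty$, which proves the claim.

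**Step 4: One ideal period.** In a *flow round* with parameter $\lambda$, device $n$ follows the gradient flow of $f_n$ for time $\lambda e_n$, and the endpoints are aggregated with coefficients $c_n$. A period consists of the following phases.

1. For $j=1,\dots,m$ in turn, perform one flow round with $\lambda=\sigma^{-(j-1)q-l_*-1/2}$, and then follow the gradient flow of $f$ for time $\tau\sigma^{-jq-1/2}$.
2. Finish with one flow round with $\lambda=\sigma^{-J-1/2}$.

Let $o$ denote the selections in these $m+1$ rounds. By Step 3, each phase converges as $\sigma\to0$ to a Lipschitz, positively homogeneous map, uniformly on bounded sets. The period therefore converges to the composition $\Pi_o$ of these maps.

We follow $b_0$ through $\Pi_o$. Identify the plane of $b_{j-1},b_j$ with $\mathbb C$. In the $j$th round, device $n$ maps $b_{j-1}$ to $(\cos\alpha)^{l_n}w_{j,l_n}$. The aggregate is thus a copy of $Z_q$, which lies in the quadrant. The next phase applies at most $q$ nontrivial projections, each turning by at most $\alpha$. It ends at $X_jb_j$ with $X_j\ge(\cos\alpha)^q|Z_q|>0$. In the last round every device ends at $0$, so the state is multiplied by $1-Y$. Hence

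$$\Pi_o(b_0)=R_ob_0,\qquad R_o=(Y-1)X_1\cdots X_m.$$

Let $\mathcal O$ be the finite set of outcomes with $R_o>0$. Independence and (19) give

$$\sum_{o\in\mathcal O}\mathbb P(o)R_o^2\ge64.\tag{20}$$

For every starting point, the state before the last round lies in $C_{mq}$. Thus $\Pi_o$ takes all its values in $\mathbb R_+b_0$ when $o\in\mathcal O$. By continuity, there is a closed cone $\mathcal K$ with $b_0$ in its interior such that $\|\Pi_o(x)\|\ge R_o/2$ for all unit $x\in\mathcal K$ and all $o\in\mathcal O$. Choose $\delta>0$ so that every point within $3\delta$ of such a $\Pi_o(x)$ lies in $\mathcal K$ and has norm at least $R_o/4$. Fix $\sigma$ so that the period is within $\delta$ of $\Pi_o$ on the unit sphere for every $o$.

**Step 5: Realization by the algorithm.** Replace each flow of $f$, of duration $\tau\lambda$, by $n_0$ flow rounds with parameter $\eta=\lambda/n_0$. One such round maps $x$ to

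$$x-\eta\tau\sum_na_n\nabla f_n(x)+O(\eta^2\|x\|).$$

This differs from the time-$\eta\tau$ flow of $f$ by a centered term $O(\eta\|x\|)$ and a remainder $O(\eta^2\|x\|)$. Over $n_0$ rounds, norms grow by at most $(1+O(\eta))^{n_0}=O(1)$.

The flow of $f$ is nonexpansive. For starting points in a bounded set, each round therefore increases the mean squared distance from that flow by $O(\eta^2)$, and the total is $O(\lambda^2/n_0)$. The new selections are independent of $o$. For large $n_0$, conditionally on any $o$ and for any unit starting point, the replacement thus changes the endpoint of the period by at most $\delta$ with probability at least $1/2$.

The period is now a finite list of flow rounds with parameters $\lambda_1,\dots,\lambda_P$. We discretize them as follows.

- For (a), take $F_n=\xi f_n$ and $k_t=\lceil\lambda_t/(s\xi)\rceil$, with $\xi\in(0,L]$ small.
- For (b), take $F_n=Lf_n$ and $s_t=\lambda_t/(kL)$, with $k\ge\max_t\lambda_t$ large.

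Each local run is then an Euler approximation of the corresponding flow. It converges uniformly on bounded sets as $\xi\to0$ or $k\to\infty$. A period has finitely many selection sequences, so the additional endpoint error can be made at most $\delta$ for all of them.

By (20) and homogeneity, for every $x\in\mathcal K$,

$$\mathbb E\big[\|\theta^P\|^2\mathbf 1_{\{\theta^P\in\mathcal K\}}\mid\theta^0=x\big]\ge\frac12\cdot\frac{64}{16}\|x\|^2=2\|x\|^2.$$

Repeating the period from $\theta^0=b_0$ proves the growth bound.

The losses are strongly convex with common minimizer $0$. With $\mu$ their strong convexity constant, $\|\nabla F_n(x)\|\le L\|x\|\le\kappa\|\nabla F(x)\|$. Hence Assumption 3 holds with $\beta_2=0$.

Finally, if $\tau>\mathrm{HM}(e)$, Jensen's inequality shows that $v_n=1/e_n$ satisfies (18). All angles $\varphi_n$, and therefore all losses, are then equal. ∎

### C. Proof of Proposition 1

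Put $X=\sum_na_n/h_n$, so that $\mathbb EX=1/\mathrm{HM}(h)$. The choice $v_n=1/h_n$ gives

$$\mathcal M(h)\le\frac{\mathbb EX}{\mathbb EX^2}\le\mathrm{HM}(h),$$

and the second inequality is strict unless $X$ is constant. If $X$ is constant, take expectations in $(\sum_na_nv_n)^2\le X\sum_na_nh_nv_n^2$ to obtain equality. This proves (i).

The balanced policy is unbiased and has $X=1/\mathrm{HM}(h)$, which proves (iii).

For the standard policy,

$$\mathbb E\Big(\sum_na_nv_n\Big)^2=\frac1K\sum_np_nv_n^2+\Big(1-\frac1K\Big)\Big(\sum_np_nv_n\Big)^2.\tag{21}$$

The case $K=1$ follows directly. For $K\ge2$ and $u>0$, the inequality $u\le\mathcal M(h)$ is equivalent to

$$\sum_np_n(Kh_n-u)v_n^2\ge(K-1)u\Big(\sum_np_nv_n\Big)^2\qquad\text{for all }v.$$

Coordinate vectors show that this requires $u<Kh_{\min}$. For such $u$, Cauchy–Schwarz, with equality at $v_n=1/(Kh_n-u)$, shows that it holds exactly when the left side of (9) is at most $1$. That side increases from $0$ to $\infty$ on $(0,Kh_{\min})$.

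Expression (21) is nonincreasing in $K$, so $\mathcal M(h)$ is nondecreasing. Since it is bounded by (i), letting $K\to\infty$ in (9) gives the limit. ∎

### D. Proof of Proposition 2

Condition on $\theta^t=x$ and omit $t$. Along a local run, $\|g_{j+1}-g_j\|\le sL\|g_j\|$, so $\|g_j-g_0\|\le((1+sL)^j-1)\|g_0\|$. Averaging gives

$$\|G_n-\nabla F_n(x)\|\le\phi_n\|\nabla F_n(x)\|.$$

Smoothness, (21) and $\gamma L\le1$ imply

$$\mathbb EF(\theta^{t+1})\le F(x)-\frac\gamma2\|\nabla F(x)\|^2+\frac\gamma2\|\bar G-\nabla F(x)\|^2+\frac{L\gamma^2}{2K}\sum_np_n\|G_n\|^2.$$

By Cauchy–Schwarz, the last two terms sum to at most $\frac{\gamma\nu}2\sum_np_n\|\nabla F_n(x)\|^2$. Applying Assumption 3 and then Assumption 2 completes the proof. ∎
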